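\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\rcp}{\rho_{\mathrm{cp}}}
\newcommand{\defeq}{\vcentcolon=}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\st}{\mathbf{st}}

\begin{document}

\title{Poincar\'e's Theorem for Real Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

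\begin{abstract}
The uniform measure on a high-dimensional sphere is the microcanonical measure of an ideal gas, and Poincar\'e's theorem identifies its limit. Alam extended that theorem to functions with a finite Gaussian moment of order $p>1$, and asked for the largest class of functions to which it applies. We settle the corresponding question for interacting gases in a cube, with a pair potential of Lennard-Jones type (hard cores allowed), at all densities below close packing and all energies above the ground state. Phase transitions are not excluded, the energy is fixed exactly, and no spatial average is taken. Along subsequences, the microcanonical measures converge to Gibbs states, together with the means of all local functions having a finite Gibbs moment of order $p>1$. The means of a nonnegative local function converge in this way, for all thermodynamic limits of a given density and temperature, if and only if it is integrable against the Boltzmann weight of some higher temperature. For dilute gases with a finite-range repulsion that is not purely a hard core, in dimension at least three, the exponent $p=1$ fails even when the density and the energy per particle are held exactly constant.
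\end{abstract}

\maketitle

\section{Introduction}

The link between spheres and Gaussian measures began as a statement about gases. If $n$ velocity components are constrained only by their total kinetic energy, they form a random point of a sphere. A classical result, usually named after Poincar\'e, says that any fixed number of them are then asymptotically independent and Gaussian. Alam studied this result through Loeb measures on hyperfinite-dimensional spheres and extended it to unbounded functions. Write $\bar\sigma_n$ for the uniform probability measure on $S^{n-1}(\sqrt n)$, and $\gamma_\beta$ for the centered Gaussian measure with covariance $\beta^{-1}$ times the identity, in any dimension.

\begin{theorem}[Alam \cite{Alam}]\label{thm:alam}
If $f\in L^p(\R^k,\gamma_1)$ for some $p>1$, then
\[
\lim_{n\to\infty}\int f(v_1,\dots,v_k)\,d\bar\sigma_n(v)=\int f\,d\gamma_1 .
\]
\end{theorem}

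Since the observables of kinetic theory are unbounded, Alam asked for the largest class of functions for which such a limit holds. On these spheres every integrable function works. Indeed, as in Diaconis--Freedman \cite{DF}, the ratio of the spherical to the Gaussian density tends to $1$ and is at most a constant times $(1-|v|^2/n)_+^{(n-k-2)/2}e^{|v|^2/2}\le e^{(k+2)/2}$. The sphere, however, describes a gas without potential energy. In a real gas the energy surface is not round, its marginals are not explicit, and several phases may coexist. We answer Alam's question in that setting.

The convergence of the natural measure on the energy surface to a Gibbs state is known as the equivalence of ensembles. For thermodynamic functions it is due to Ruelle and Fisher (see \cite{Ruelle}), and Kiessling \cite{Kiessling} showed that the entropy may be computed on the exact surface. On the level of measures, Aizenman--Goldstein--Lebowitz \cite{AGL} analyzed infinite-volume microcanonical states. The closest earlier work is that of Georgii \cite{Georgii}, who proved that \emph{spatially averaged} microcanonical measures have Gibbs limit points, phase transitions included, for test functions of restricted growth. Cancrini--Olla \cite{CO} obtained finer expansions under assumptions that exclude phase transitions, and Grothaus--Kondratiev--R\"ockner \cite{GKR} bounded the correlation functions of the canonical ensemble. We know of no earlier theorem for interacting gases that assumes only a moment condition on the observable. Our results are of three kinds:
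\begin{itemize}
\item A limit theorem for the microcanonical density in a fixed region, which extends Theorem \ref{thm:alam} to real gases.
\item An exact description of the nonnegative local observables whose means converge.
\item A proof that the walls of the container can rule out the exponent $p=1$.
\end{itemize}

\subsection{Summary and motivation of the results}
Throughout, $d\ge1$, and $\phi\colon\R^d\to(-\infty,\infty]$ is an even Borel function that is bounded below. We assume that, for some $\alpha>d$ and $D>1$,
\begin{equation}\label{eq:phi}
\phi(x)\ge D^{-1}|x|^{-\alpha}\ \text{ if }|x|\le D^{-1},
\qquad
|\phi(x)|\le D|x|^{-\alpha}\ \text{ if }|x|\ge D .
\end{equation}
Examples are the Lennard-Jones potential in $\R^3$, hard spheres, and hard spheres with an attractive well.

A \emph{configuration} $\omega$ is a set of pairs $(x,v)\in\R^d\times\R^d$ with distinct positions $x$, only finitely many of which lie in any bounded set. The space $\X$ of configurations carries its usual $\sigma$-algebra. The letter $\Lambda$ always denotes a bounded Borel subset of $\R^d$, and $\omega_\Lambda\in\X_\Lambda$ is the part of $\omega$ with positions in $\Lambda$. A measurable real function is \emph{local} if it depends only on $\omega_\Lambda$ for some $\Lambda$. For a measure $\mu$ on $\X$, the law of $\omega_\Lambda$ is denoted by $\mu_\Lambda$. For a finite configuration $\xi$ with $|\xi|$ particles, put
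\[
U(\xi)\defeq\sum_{i<j}\phi(x_i-x_j),\qquad H(\xi)\defeq U(\xi)+\frac12\sum_i|v_i|^2 .
\]
The reference measure on finite configurations is $\lambda\defeq\sum_{k\ge0}\frac1{k!}\,dx_1\,dv_1\cdots dx_k\,dv_k$.

For a container $V\subset\R^d$, the phase volume of the energy surface is
\[
\Omega_V(n,E)\defeq\frac1{n!}\int_{V^n}w_n(E-U)\,dx,
\qquad
w_n(t)\defeq\frac{(2\pi)^{dn/2}}{\Gamma(dn/2)}\,t^{dn/2-1}\one_{\{t>0\}} .
\]
Under the \emph{microcanonical measure}, the positions have density proportional to $w_n(E-U)$ on $V^n$. Given the positions, the velocities are uniform on the sphere of radius $\sqrt{2(E-U)}$ in $\R^{dn}$. This is the normalized Liouville measure on $\{H=E\}$.

Let $\rcp\in(0,\infty]$ be the close-packing density and $u_0(\rho)$ the ground state energy per unit volume (see Theorem \ref{thm:ruelle}). Call $(\rho,e)$ \emph{admissible} if $0<\rho<\rcp$ and $e>u_0(\rho)$. A \emph{thermodynamic sequence} with admissible limit $(\rho,e)$ consists of axis-parallel cubes $V_N$ that eventually contain each bounded set, and of energies $E_N$, such that
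\[
N/|V_N|\to\rho\quad\text{and}\quad E_N/|V_N|\to e .
\]
We write $\nu_N$ for the microcanonical measure of $N$ particles in $V_N$ at energy $E_N$. It is defined for all large $N$. Gibbs states are recalled in Definition \ref{def:gibbs}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:phi}, and let $(\rho,e)$ be admissible. There are $\beta=\beta(\rho,e)>0$ and $z=z(\rho,e)>0$ such that every thermodynamic sequence with limit $(\rho,e)$ has the following properties.
\begin{enumerate}[(i)]
\item For every integer $k\ge0$ and every $h\in\R$,
\[
\lim_{N\to\infty}\frac{\Omega_{V_N}(N-k,E_N-h)}{\Omega_{V_N}(N,E_N)}=z^ke^{-\beta h}.
\]
\item If $f\in L^p(\R^{dk},\gamma_\beta)$ for some $p>1$, then $\int f(v_1,\dots,v_k)\,d\nu_N\to\int f\,d\gamma_\beta$.
\item Every subsequence has a further subsequence along which, for some Gibbs state $\mu$ with parameters $(\beta,z)$,
\begin{equation}\label{eq:Lq}
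\frac{d\nu_{N,\Lambda}}{d\mu_\Lambda}\longrightarrow1\quad\text{in }L^q(\mu_\Lambda),\text{ for all $\Lambda$ and all }1\le q<\infty .
\end{equation}
In particular, $\int f\,d\nu_N\to\int f\,d\mu$ along this subsequence for every local $f\in L^p(\mu)$ with $p>1$.
\end{enumerate}
\end{theorem}

For hard rods in $d=1$ with $E_N=N/2$, part (ii) is Theorem \ref{thm:alam}. Part (i) justifies the textbook step of expanding the entropy of a reservoir to first order, even where phases coexist. If the Gibbs state is unique, no subsequence is needed in (iii). Otherwise we do not determine which Gibbs states occur.

At a fixed density, every $\beta>0$ equals $\beta(\rho,e)$ for some $e$ (Lemma \ref{lem:temperature}). The next theorem identifies the largest class of observables. The class depends on the temperature, but on neither the density nor the phase.

\begin{theorem}\label{thm:class}
Assume \eqref{eq:phi}, and fix $0<\rho<\rcp$ and $\beta>0$. Let $\mathcal T$ be the family of all thermodynamic sequences whose limit $(\rho,e)$ satisfies $\beta(\rho,e)=\beta$. The following are equivalent for a measurable $f\colon\X_\Lambda\to[0,\infty)$.
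\begin{enumerate}[(1)]
\item $\int_{\X_\Lambda}fe^{-bH}\,d\lambda<\infty$ for some $b<\beta$.
\item For every sequence in $\mathcal T$, we have $\int f\,d\nu_N\to\int f\,d\mu<\infty$ along every subsequence for which \eqref{eq:Lq} holds.
\item For every sequence in $\mathcal T$, we have $\limsup_N\int f\,d\nu_N<\infty$.
\item For every sequence in $\mathcal T$ and every infinite $N\in{}^*\mathbb N$, the function ${}^*f$ is $S$-integrable with respect to $\nu_N$.
\end{enumerate}
\end{theorem}

Nonstandard analysis, for which we refer to \cite{Alam}, appears only in (4) and in Remark \ref{rem:loeb}. The necessity of (1) uses sequences whose energy approaches its limit slowly. One might hope to recover all integrable functions by holding the density and the energy per particle exactly constant, as on the spheres $S^{n-1}(\sqrt n)$. Interactions can prevent this.

\begin{theorem}\label{thm:walls}
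Let $d\ge3$ and $\beta>0$. Suppose that $\phi\ge0$ satisfies \eqref{eq:phi}, has bounded support, and takes values in $(0,\infty)$ on a set of positive measure. Let $\rho>0$ be sufficiently small, and let $\beta(\rho,e)=\beta$. Take centered cubes with $|V_N|=N/\rho$, and take $E_N=e|V_N|$. Then some nonnegative $f\in L^1(\R^d,\gamma_\beta)$ satisfies
\[
\limsup_{N\to\infty}\int f(v_1)\,d\nu_N=\infty .
\]
\end{theorem}

The main difficulty is that thermodynamics determines phase volumes only up to factors $e^{o(N)}$, whereas we need their ratios up to factors $1+o(1)$. We replace $w_N$ by a slightly larger weight whose logarithmic derivative is close to $\beta$ everywhere. For this weight, particles can be added and removed at a controlled cost. An inequality of Ginibre's type then shows that the ratio of consecutive partition functions cannot decrease quickly. This one-sided regularity upgrades the $e^{o(N)}$ estimates to convergence of the ratios.

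\subsection{Structure of the paper}
Section \ref{sec:review} collects background on classical gases. Section \ref{sec:soft} studies the modified weight. Theorems \ref{thm:main} and \ref{thm:class} are proved in Section \ref{sec:general}, and Theorem \ref{thm:walls} in Section \ref{sec:walls}. Appendix \ref{app} treats some nonlocal observables, such as the virial.

\section{A short course on classical gases}\label{sec:review}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$. We use the convention $e^{-\infty}=0$. Functions of the positions alone are also applied to tuples of positions.

\subsection{Energy estimates}
For $i\in\Z^d$, let $n_i(\eta)$ be the number of particles of $\eta$ in the cell $Q_i\defeq i+[0,1)^d$. Put $\kappa\defeq(\alpha-d)/2$ and
\[
M_j(\eta)\defeq\sup_{i\in\Z^d}\frac{n_i(\eta)}{(1+|i-j|)^{\kappa}},
\qquad
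W(\xi,\eta)\defeq\sum_{x\in\xi}\sum_{x'\in\eta}\phi(x-x').
\]
Note that $M_j\le(1+|j|)^\kappa M_0$. The following estimates are standard (compare \cite{Ruelle,Ruelle70}).

\begin{lemma}\label{lem:energy}\leavevmode
\begin{enumerate}[(a)]
\item Given $\Lambda$ and $A>0$, there is a $B>0$ such that $U(\xi)\ge A|\xi|^2-B|\xi|$ and $U(\xi)\ge A|\xi|^2-B$ whenever the positions of $\xi$ lie in a translate of $\Lambda$.
\item There is a $B>0$ such that $U(\eta)\ge\sum_in_i(\eta)^2-B|\eta|$ for all finite $\eta$.
\item There is a $C_1$ such that, for $x\in Q_j$ and $r\ge D$,
\[
\sum_{x'\in\eta}\phi_-(x-x')\le C_1M_j(\eta),\qquad
\sum_{\substack{x'\in\eta\\|x-x'|\ge r}}|\phi(x-x')|\le C_1r^{-\kappa}M_j(\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Cover $\Lambda$ by $J\le C\delta^{-d}$ disjoint cubes of diameter $\delta\le D^{-1}$. Among $k$ particles, at least $(k^2/J-k)/2$ pairs share a cube, and each such pair contributes at least $D^{-1}\delta^{-\alpha}$. Since $\phi$ is bounded below, $U\ge(c\delta^{d-\alpha}-C)k^2-C\delta^{-\alpha}k$. A small $\delta$ gives the first bound in (a). The second follows from the first, applied with $A+1$.

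If $x\in Q_j$ and $x'\in Q_i$, then $\phi_-(x-x')\le C(1+|i-j|)^{-\alpha}$. The same bound holds for $|\phi(x-x')|$ if $|x-x'|\ge D$. Hence the interaction between different cells is at least $-C\sum_in_i^2$, and (b) follows by applying (a) in each cell. Finally, (c) follows by summing $(1+|i-j|)^{\kappa-\alpha}=(1+|i-j|)^{-d-\kappa}$ over $i$.
\end{proof}

By (a), $H$ is bounded below on $\X_\Lambda$. By (b), $\int_{\X_\Lambda}e^{-bH}\,d\lambda<\infty$ for every $b>0$. By (c), $W(\xi,\eta)\in(-\infty,\infty]$ is well defined if $\xi$ is finite and $M_0(\eta)<\infty$.

\subsection{Gibbs states}
We use the Dobrushin--Lanford--Ruelle equations in the form given in \cite{Ruelle70}.

\begin{definition}\label{def:gibbs}
A probability measure $\mu$ on $\X$ is a \emph{Gibbs state} with parameters $(\beta,z)$ if $M_0<\infty$ almost surely and, for all $\Lambda$ and all measurable $F\ge0$,
\begin{equation}\label{eq:DLR}
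\int F\,d\mu=\int_{\X_\Lambda}\int_{\{\eta_\Lambda=\emptyset\}}F(\xi\cup\eta)\,z^{|\xi|}e^{-\beta H(\xi)-\beta W(\xi,\eta)}\,d\mu(\eta)\,d\lambda(\xi).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:lower}
If $\mu$ is such a state and $b'>\beta$, then $d\mu_\Lambda/d\lambda\ge c\,e^{-b'H}$ on $\X_\Lambda$, for some $c=c(\mu,\Lambda,b')>0$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the $D$-neighborhood of $\Lambda$. Equation \eqref{eq:DLR} for $\Delta$ shows that $\mu(\eta_\Delta=\emptyset)>0$. Thus $\{\eta_\Delta=\emptyset,\ M_0\le\ell\}$ has positive probability for some $\ell$. On this event $W(\xi,\eta)\le C|\xi|$ for all $\xi\in\X_\Lambda$, by Lemma \ref{lem:energy}(c). So \eqref{eq:DLR} gives $d\mu_\Lambda/d\lambda\ge ce^{-C|\xi|-\beta H(\xi)}$. Finally, $C|\xi|\le(b'-\beta)H(\xi)+C'$ by Lemma \ref{lem:energy}(a).
\end{proof}

\subsection{Entropy and temperature}
Our potential is stable by Lemma \ref{lem:energy}(b), and it is tempered by \eqref{eq:phi}. The following theorem therefore applies. Put
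\[
\Xi_V(b,a)\defeq\sum_{n\ge0}\frac{a^n}{n!}\int_{V^n}e^{-bU}\,dx .
\]

\begin{theorem}[{\cite[Theorems 3.3.12, 3.4.4 and 3.4.6]{Ruelle}}]\label{thm:ruelle}
There are $\rcp\in(0,\infty]$, a convex function $u_0$ on $[0,\rcp)$, and a continuous concave function $s$ on $\Theta\defeq\{(\rho,u):0\le\rho<\rcp,\ u>u_0(\rho)\}$ with the following properties. If the cubes $V$ grow to infinity, $n/|V|\to\rho$ and $(\rho,u)\in\Theta$, then
\[
\frac1{|V|}\log\Big(\frac1{n!}\int_{V^n}\one_{\{U\le u|V|\}}\,dx\Big)\longrightarrow s(\rho,u).
\]
Moreover, for all $a,b>0$,
\[
\frac{\log\Xi_V(b,a)}{|V|}\longrightarrow\Pi(b,a)\defeq\sup_{(\rho,u)\in\Theta}\big[s(\rho,u)+\rho\log a-bu\big]<\infty .
\]
\end{theorem}

Let $(\rho,e)$ be admissible. Extend $s(\rho,\cdot)$ to $u_0(\rho)$ by its limit, which may be $-\infty$. The strictly concave function
\begin{equation}\label{eq:split}
u\longmapsto s(\rho,u)+\frac{d\rho}2\log(e-u),\qquad u_0(\rho)\le u<e,
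\end{equation}
has a unique maximizer $u_*$. We define
\[
\beta=\beta(\rho,e)\defeq\frac{d\rho}{2(e-u_*)} .
\]

\begin{lemma}\label{lem:temperature}
There is a $\zeta>0$ with $\Pi(\beta,\zeta)=s(\rho,u_*)+\rho\log\zeta-\beta u_*$. Furthermore, $\beta(\rho,\cdot)$ is continuous and nonincreasing, tends to $\infty$ as $e\downarrow u_0(\rho)$, and tends to $0$ as $e\to\infty$.
\end{lemma}

\begin{proof}
The second term of \eqref{eq:split} has derivative $-\beta$ at $u_*$. By concavity, $u_*$ therefore also maximizes $s(\rho,u)-\beta u$. The function $\rho'\mapsto\sup_u[s(\rho',u)-\beta u]$ is finite and concave on $[0,\rcp)$. Take $-\log\zeta$ to be the slope of a supporting line at $\rho$.

Let $\sigma(e)$ be the maximum of \eqref{eq:split}. The function $\sigma$ is concave, and the smooth function $e'\mapsto s(\rho,u_*)+\frac{d\rho}2\log(e'-u_*)$ touches it from below at $e$. Hence $\sigma$ is differentiable with $\sigma'(e)=\beta(\rho,e)$, so this derivative is continuous and nonincreasing. Since $s(\rho,u)\le\rho-\rho\log\rho$, we have $\sigma(e)=O(\log e)$, and so $\sigma'(e)\to0$ as $e\to\infty$. The remaining limit follows from $e-u_*\le e-u_0(\rho)$.
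\end{proof}

We fix such a $\zeta$ and set $z=z(\rho,e)\defeq\zeta(\beta/2\pi)^{d/2}$. Theorem \ref{thm:main}(i) will show that there was only one choice.

\section{On the limiting behavior of a softened energy surface}\label{sec:soft}

Fix a thermodynamic sequence with limit $(\rho,e)$. We write $V=V_N$, $E=E_N$, $\Omega=\Omega_V(N,E)$ and $\Xi=\Xi_V(\beta,\zeta)$. All statements are made for sufficiently large $N$.

\subsection{A weight with almost constant temperature}
Put
\[
m\defeq\frac{dN}2-1,\qquad K\defeq\frac m\beta,\qquad T\defeq w_N(K)e^{\beta(E-K)} .
\]
The concave function $\log w_N$ has slope $\beta$ at $K$, so $w_N(E-u)\le Te^{-\beta u}$ for all $u$. Thus $\zeta^N\Omega\le T\Xi$.

\begin{lemma}\label{lem:thermo}
We have $\zeta^N\Omega=e^{-\delta_NN}T\Xi$, where $0\le\delta_N\to0$.
\end{lemma}

\begin{proof}
Let $u_0(\rho)<u<e$, and restrict the integral defining $\Omega$ to $\{U\le u|V|\}$. Since $K/|V|\to e-u_*$, Theorem \ref{thm:ruelle} gives
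\[
\liminf_{N\to\infty}\frac1{|V|}\log\frac{\zeta^N\Omega}T\ge\rho\log\zeta+s(\rho,u)+\frac{d\rho}2\log\frac{e-u}{e-u_*}-\beta u_* .
\]
As $u\to u_*$, the right side tends to $\Pi(\beta,\zeta)=\lim|V|^{-1}\log\Xi$.
\end{proof}

Let $\epsilon=\epsilon_N\defeq(\delta_N+1/N)^{1/4}$. Then
\begin{equation}\label{eq:eps}
\epsilon\to0\qquad\text{and}\qquad m\epsilon^2/8-\delta_NN\to\infty .
\end{equation}
We may assume that $\epsilon\le1/2$. Let $I\defeq[K/(1+\epsilon),K/(1-\epsilon)]$. Define $g\colon\R\to\R$ to equal $\log w_N$ on $I$, and continue it on both sides along its tangent lines. The \emph{softened weight} is $\tilde w\defeq e^g$, with $\tilde w(-\infty)=0$. Since $g'(t)=m/t$ on $I$,
\begin{equation}\label{eq:slope}
(1-\epsilon)\beta\le g'\le(1+\epsilon)\beta,\qquad|g'(t)-g'(t')|\le\frac{4\beta^2}m|t-t'| .
\end{equation}
By concavity, $w_N\le\tilde w$ and $\tilde w(E-u)\le Te^{-\beta u}$. At the endpoints $t=K/(1\pm\epsilon)$ of $I$, the concave function $g(t)-g(K)-\beta(t-K)$ equals
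\[
-m\int_0^\epsilon\frac{r\,dr}{(1\pm r)^2}\le-\frac{m\epsilon^2}8 .
\]
Consequently,
\begin{equation}\label{eq:outside}
\tilde w(E-u)\le e^{-m\epsilon^2/8}\,Te^{-\beta u}\qquad\text{if }E-u\notin I .
\end{equation}

We now let the number of particles vary, keeping $\tilde w$, $V$ and $E$ fixed. On $V^n$ write $t\defeq E-U$, and put
\[
y_n\defeq\frac{\zeta^n}{n!}\int_{V^n}\tilde w(t)\,dx .
\]
Note that $y_{n+1}>0$ implies $y_n>0$. When $y_n>0$, let $\PP_n$ be the probability measure on $V^n$ with density proportional to $\tilde w(t)$, and let $\EE_n$ denote its expectation.

\begin{lemma}\label{lem:soft}
Uniformly in $n$, we have $y_n\le e^{\delta_NN}y_N$ and $y_n\PP_n(t\notin I)=o(y_N)$. Moreover, $\zeta^N\Omega/y_N\to1$, and the total variation distance between $\PP_N$ and the law of the positions under $\nu_N$ tends to $0$.
\end{lemma}

\begin{proof}
We have $y_n\le T\Xi=e^{\delta_NN}\zeta^N\Omega\le e^{\delta_NN}y_N$. The second claim follows in the same way from \eqref{eq:outside} and \eqref{eq:eps}. Since $w_N\le\tilde w$, with equality on $I$, we get $y_N\PP_N(t\in I)\le\zeta^N\Omega\le y_N$. Finally, the law of the positions under $\nu_N$ is at most $y_N/(\zeta^N\Omega)=1+o(1)$ times $\PP_N$.
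\end{proof}

\subsection{Removing a crowded cell}
Define $\hat y_n\defeq\max_{0\le k\le n}4^{-k}y_{n-k}$, and note that $\hat y_{n-k}\le4^k\hat y_n$. Call $n$ \emph{good} if $\hat y_n=y_n>0$. The idea of erasing the particles of a crowded region comes from Ruelle's superstability estimates \cite{Ruelle70}.

\begin{lemma}\label{lem:moment}
We have $y_n\EE_n\,e^{M_j^2}\le C\hat y_n$ for all $j\in\Z^d$ and all $n$ with $y_n>0$.
\end{lemma}

\begin{proof}
The configurations with $M_j<1$ contribute at most $3y_n$. For any other configuration $\eta$, let $i$ attain the supremum defining $M_j(\eta)$, and let $k\defeq n_i(\eta)$. Then $k=M_j(\eta)(1+|i-j|)^\kappa$. It follows that $M_j(\eta)\le k$, and that there are at most $Ck^{d/\kappa}$ possible values of $i$ for a given $k$. For every $l\in\Z^d$,
\[
n_l(\eta)\le M_j(\eta)(1+|l-j|)^\kappa\le k(1+|l-i|)^\kappa ,
\]
so $M_i(\eta)\le k$.

Let $\xi$ be the part of $\eta$ in $Q_i$, and let $\eta'\defeq\eta\setminus\xi$. By parts (c) and (a) of Lemma \ref{lem:energy},
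\[
U(\eta)\ge U(\eta')+U(\xi)-C_1k^2\ge U(\eta')+\frac2\beta k^2-B .
\]
Hence \eqref{eq:slope} gives $\tilde w(E-U(\eta))\le e^{2\beta B-k^2}\tilde w(E-U(\eta'))$. There are $\binom nk$ choices for the labels of $\xi$, and $Q_i$ has volume one. The configurations with given $(i,k)$ therefore contribute at most
\[
e^{2\beta B}\frac{\zeta^k}{k!}\,y_{n-k}\le e^{2\beta B}\frac{(4\zeta)^k}{k!}\,\hat y_n .
\]
Summing over $i$ and $k$ completes the proof.
\end{proof}

\subsection{Adding a particle}
For $\eta\in V^n$ of finite energy and $x\in V$, put
\[
\chi(x)\defeq\frac{\tilde w(t-W(x,\eta))}{\tilde w(t)},\qquad
S(\eta)\defeq\zeta\int_V\chi(x)\,dx,\qquad
r_n\defeq\frac{(n+1)y_{n+1}}{y_n} .
\]
The function $S$ is a version of Widom's insertion functional \cite{Widom}. By Fubini's theorem, $\EE_nS=r_n$. If $r_n>0$, then the first $n$ positions under $\PP_{n+1}$ have density $S/r_n$ with respect to $\PP_n$.

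The next lemma adapts an argument of Ginibre \cite{Ginibre} for canonical partition functions (see also Dobrushin--Minlos \cite{DM}). We need to keep its variance term.

\begin{lemma}\label{lem:ginibre}
There is a constant $C_2$ such that, if $n\ge N/2$ and $n+1$ is good, then
\begin{equation}\label{eq:ginibre}
r_{n+1}\ge r_n+\frac{\Var_n(S)}{r_n}-C_2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $h=W(x,\eta)$ and $h'=W(x',\eta)$. Inserting two particles gives
\[
r_nr_{n+1}=\zeta^2\,\EE_n\iint_{V^2}\frac{\tilde w(t-h-h'-\phi(x-x'))}{\tilde w(t)}\,dx\,dx' .
\]
Suppose that $h$ and $h'$ are finite, since otherwise both the integrand and $\chi(x)\chi(x')$ vanish. By \eqref{eq:slope},
\[
g(t-h-h')+g(t)\ge g(t-h)+g(t-h')-\frac{4\beta^2}m|hh'| .
\]
Also, subtracting $\phi(x-x')$ from the argument lowers $g$ by at most $2\beta\phi_+(x-x')$. So the integrand is at least
\[
\chi(x)\chi(x')\Big(1-\frac{4\beta^2}m|hh'|-\min\{1,2\beta\phi_+(x-x')\}\Big).
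\]
For $x\in Q_j$, \eqref{eq:slope} and Lemma \ref{lem:energy}(c) give $(1+|h|)\chi(x)\le Ce^{3\beta h_-}\le Ce^{M_j^2/2}$. Furthermore, $|V|^2/m\le CN$, and $\min\{1,2\beta\phi_+\}$ is integrable over $\R^d$. The Cauchy--Schwarz inequality and Lemma \ref{lem:moment} now yield
\[
r_nr_{n+1}\ge\EE_nS^2-CN\,\hat y_n/y_n .
\]
As $n+1$ is good, $\hat y_n\le4y_{n+1}$, and therefore $N\hat y_n/y_n\le8r_n$. Divide by $r_n$.
\end{proof}

\begin{proposition}\label{prop:ratio}
Fix an integer $k\ge0$.
\begin{enumerate}[(a)]
\item The number $N-k$ is good for large $N$, and $y_{N-k}/y_N\to1$.
\item $\PP_{N-k}(t\notin I)\to0$, and $\EE_{N-k}\,e^{M_0^2}\le C$ for large $N$.
\item $\EE_{N-k}G-\int G\,d\nu_N\to0$ for every bounded local function $G$ of the positions.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a sequence of integers $l=l_N$ \emph{typical} if $l/N\to1$ and $\sup_ny_n\le e^{o(N)}y_l$. The sequence $l=N$ is typical by Lemma \ref{lem:soft}. We claim that if $l$ is typical, then $l$ is eventually good, $r_{l-1}/N\to1$, and $l\pm1$ are typical.

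Fix $0<\tau\le1$, and let $n_0$ maximize $(1+\tau)^ny_n$ over $0\le n\le l$. Then $n_0$ is good. Since $(1+\tau)^{l-n_0}\le y_{n_0}/y_l\le e^{o(N)}$, we have $n_0/N\to1$. Also $r_{n_0-1}\ge n_0/(1+\tau)$. Put $\theta\defeq1/(10+10C_2)$. We show by induction that, for $n_0\le n\le(1+\theta)N$,
\begin{equation}\label{eq:induction}
n\text{ is good}\qquad\text{and}\qquad r_{n-1}\ge\frac{n_0}{1+\tau}-C_2(n-n_0).
\end{equation}
If this holds for $n$, then \eqref{eq:ginibre} gives
\[
r_n\ge r_{n-1}-C_2\ge\Big(\frac12-\frac1{10}-o(1)\Big)N\ge\frac{n+1}4 .
\]
Thus $y_{n+1}\ge y_n/4=\hat y_n/4$, so $n+1$ is good, and the induction continues. In particular, $l$ is good and $l+1$ is typical. Since $\tau$ is arbitrary, \eqref{eq:induction} also gives $\liminf r_{l-1}/N\ge1$.

Suppose that $r_{l-1}\ge(1+3\tau)N$ for infinitely many $N$, where $0<\tau\le1$. For such $N$, and for $l\le n\le l+\theta\tau N/2$, we obtain
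\[
\frac{y_{n+1}}{y_n}=\frac{r_n}{n+1}\ge\frac{r_{l-1}-C_2(n-l+1)}{n+1}\ge\frac{1+3\tau-\tau/10}{1+\tau/10}\ge1+\tau .
\]
Then $\sup_ny_n\ge e^{cN}y_l$, which contradicts typicality. Hence $r_{l-1}/N\to1$. This means that $y_{l-1}/y_l\to1$, so $l-1$ is typical, and the claim is proved.

By induction, for each fixed $j\in\Z$, the number $N+j$ is eventually good and $r_{N+j}/N\to1$. This proves (a). Part (b) follows from (a) and Lemmas \ref{lem:soft} and \ref{lem:moment}.

For $n=N+j$, inequality \eqref{eq:ginibre} now shows that
\[
\EE_n\Big(\frac S{r_n}-1\Big)^2\le\frac{r_{n+1}-r_n+C_2}{r_n}\longrightarrow0 .
\]
So deleting the last particle from $\PP_{n+1}$ gives a measure whose total variation distance from $\PP_n$ tends to $0$. By symmetry and Lemma \ref{lem:moment}, the deleted particle lies in a given $\Lambda$ with probability $\EE_{n+1}|\eta_\Lambda|/(n+1)\to0$. Thus $\EE_{n+1}G-\EE_nG\to0$. Together with Lemma \ref{lem:soft}, this proves (c).
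\end{proof}

\section{Generalizing Poincar\'e's theorem to real gases}\label{sec:general}

\subsection{An inequality between microcanonical and Boltzmann weights}
The function $w_n$ is the density of the image of Lebesgue measure on $\R^{dn}$ under $v\mapsto|v|^2/2$. Hence
\begin{equation}\label{eq:convolution}
w_N(t)=\int_{\R^{dk}}w_{N-k}(t-|v|^2/2)\,dv\qquad(k<N).
\end{equation}
The integrand divided by $w_N(t)$ is the density of the first $k$ velocities on the sphere of radius $\sqrt{2t}$. For $0\le k\le N-3$, put
\[
R_k(t,h)\defeq\frac{w_{N-k}(t-h)}{\tilde w(t)} .
\]

\begin{lemma}\label{lem:R}
For all real $t,h$ and all $0\le k\le N-3$,
\begin{equation}\label{eq:R}
R_k(t,h)\le C^ke^{-\beta h+\epsilon\beta|h|}.
\end{equation}
Now fix $k,k'\ge0$, and let $h$ be a measurable function of the positions, independent of $N$, with $-C(1+M_0)\le h\le\infty$. Then
\begin{equation}\label{eq:Rlimit}
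\EE_{N-k'}\big|R_k(t,h)-(\beta/2\pi)^{dk/2}e^{-\beta h}\big|\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $w_{N-k}$ is nondecreasing. Restricting \eqref{eq:convolution} to $|v_1|^2,\dots,|v_k|^2\le2$ therefore gives $w_{N-k}(t-h)\le C^kw_N(t-h+k)$. Since $w_N\le\tilde w$, the bound \eqref{eq:R} follows from \eqref{eq:slope}.

For $t\in I$ we have $\tilde w(t)=w_N(t)$, so
\[
R_k(t,h)=\frac{\Gamma(dN/2)}{\Gamma(d(N-k)/2)}\,(2\pi t)^{-dk/2}\Big(1-\frac ht\Big)_+^{m-dk/2}.
\]
Since $m/t\to\beta$ uniformly on $I$, the difference in \eqref{eq:Rlimit} tends to $0$ uniformly on $\{t\in I,\ |h|\le\ell\}$, for each $\ell$. On $\{h>\ell\}$ it is at most $Ce^{-\beta\ell/2}$. Everywhere it is at most $Ce^{CM_0}$, which is bounded in $L^2(\PP_{N-k'})$ by Proposition \ref{prop:ratio}(b). The same proposition bounds the probability of $\{t\notin I\}\cup\{h<-\ell\}$ by $o(1)+C/\ell$. Let $N\to\infty$ and then $\ell\to\infty$.
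\end{proof}

Let $\xi$ be a configuration of $k\le N-3$ particles in $V$, and let $G$ be a bounded function of positions. With $h(\eta)\defeq H(\xi)+W(\xi,\eta)$, define
\begin{equation}\label{eq:J}
\begin{split}
J_N(\xi,G)&\defeq\frac1{(N-k)!\,\Omega}\int_{V^{N-k}}G(\eta)\,w_{N-k}(E-U(\eta)-h(\eta))\,d\eta\\
&=\zeta^k\,\frac{y_{N-k}}{\zeta^N\Omega}\,\EE_{N-k}\big[G\,R_k(t,h)\big].
\end{split}
\end{equation}
For all other finite $\xi$, set $J_N(\xi,G)\defeq0$. By Lemma \ref{lem:energy}(b), $\nu_N$-almost every configuration has $|\omega_\Lambda|\le C\sqrt N\le N-3$. Summing over the labels of the particles in $\Lambda$, we find that
\begin{equation}\label{eq:disintegration}
\int F(\omega_\Lambda)\,G(\omega\setminus\omega_\Lambda)\,d\nu_N(\omega)=\int_{\X_\Lambda}F(\xi)\,J_N\big(\xi,G\one_{\{\eta_\Lambda=\emptyset\}}\big)\,d\lambda(\xi)
\end{equation}
for bounded measurable $F$. In particular, $\nu_{N,\Lambda}$ has the density
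\[
\psi_{N,\Lambda}(\xi)\defeq J_N\big(\xi,\one_{\{\eta_\Lambda=\emptyset\}}\big)\le J_N(\xi,1).
\]

\begin{proposition}\label{prop:domination}
Let $0<b<\beta$. For all large $N$ and all finite $\xi$,
\begin{equation}\label{eq:correlation}
J_N(\xi,1)\le e^{-bH(\xi)+C(1+|\xi|^2)} .
\end{equation}
Consequently, for every $\Lambda$ there is a constant $C_{\Lambda,b}$ such that, for all large $N$,
\begin{equation}\label{eq:domination}
\psi_{N,\Lambda}\le C_{\Lambda,b}\,e^{-bH}\quad\text{on }\X_\Lambda .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $1\le k=|\xi|\le N-3$, that $H=H(\xi)$ is finite, and that $\epsilon\beta\le\beta-b$. Let $Q_{j_1},\dots,Q_{j_k}$ be the cells of the particles of $\xi$, with repetitions. By Lemma \ref{lem:energy}, $H\ge-Bk$ and $W(\xi,\eta)\ge-C_1\sum_iM_{j_i}$. Hence, wherever $h$ is finite,
\[
-\beta h+\epsilon\beta|h|\le-bH+Ck+2\beta C_1\sum_{i=1}^kM_{j_i}\le-bH+Ck^2+\frac1k\sum_{i=1}^kM_{j_i}^2 .
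\]
Now use \eqref{eq:R}, the convexity of the exponential, and Lemma \ref{lem:moment}. They give
\[
y_{N-k}\,\EE_{N-k}R_k(t,h)\le e^{-bH+Ck^2}\hat y_{N-k}\le e^{-bH+Ck^2}4^ky_N ,
\]
because $N$ is good. Since $y_N/(\zeta^N\Omega)\to1$, this proves \eqref{eq:correlation}. For \eqref{eq:domination}, apply \eqref{eq:correlation} with some $b_1\in(b,\beta)$. By Lemma \ref{lem:energy}(a), $C|\xi|^2\le(b_1-b)H(\xi)+C'$ on $\X_\Lambda$.
\end{proof}

\subsection{Identifying the limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The ratio in question equals $\zeta^k\frac{y_{N-k}}{\zeta^N\Omega}\EE_{N-k}R_k(t,h)$. By Lemma \ref{lem:soft}, Proposition \ref{prop:ratio}(a) and \eqref{eq:Rlimit}, it tends to $z^ke^{-\beta h}$.

(ii) The density of $v=(v_1,\dots,v_k)$ under $\nu_N$ is $\frac{y_N}{\zeta^N\Omega}\EE_NR_k(t,|v|^2/2)$. By Lemma \ref{lem:R}, it converges pointwise to the density of $\gamma_\beta$, and for each $b<\beta$ it is eventually at most $Ce^{-b|v|^2/2}$. If $\beta/p<b<\beta$, then $|f|e^{-b|v|^2/2}$ is integrable by H\"older's inequality. Apply dominated convergence.

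(iii) Let $\Lambda_\ell\defeq[-\ell,\ell]^d$. By \eqref{eq:domination}, the densities $\psi_{N,\Lambda_\ell}$ are eventually dominated by one integrable function, so they are weakly relatively compact in $L^1$. A diagonal argument and Kolmogorov's extension theorem give a further subsequence and a probability measure $\mu$ on $\X$ such that $\int F\,d\nu_N\to\int F\,d\mu$ for every bounded local $F$. All limits below are taken along this subsequence.

By Proposition \ref{prop:ratio}(c), $\EE_{N-k}G\to\int G\,d\mu$ for each $k$ and each bounded local function $G$ of the positions. The function $e^{M_0^2}$ is an increasing limit of such functions. Hence it is $\mu$-integrable by Proposition \ref{prop:ratio}(b), and $M_0<\infty$ almost surely.

Fix a finite $\xi$, and put $k=|\xi|$. For large $\ell$, Lemma \ref{lem:energy}(c) gives
\[
e^{-\beta W(\xi,\eta_{\Lambda_\ell})}\le e^{CM_0(\eta)},\qquad
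\big|e^{-\beta W(\xi,\eta)}-e^{-\beta W(\xi,\eta_{\Lambda_\ell})}\big|\le C\ell^{-\kappa}e^{CM_0(\eta)} .
\]
Thus $e^{-\beta W(\xi,\cdot)}$ can be approximated in $L^1$ by bounded local functions, simultaneously for $\mu$ and for all $\PP_{N-k}$ with $N$ large. It follows that $\EE_{N-k}[Ge^{-\beta W(\xi,\cdot)}]\to\int Ge^{-\beta W(\xi,\cdot)}\,d\mu$. Combining this with \eqref{eq:J} and \eqref{eq:Rlimit}, we obtain
\begin{equation}\label{eq:Jlimit}
J_N(\xi,G)\longrightarrow z^{|\xi|}e^{-\beta H(\xi)}\int G(\eta)\,e^{-\beta W(\xi,\eta)}\,d\mu(\eta).
\end{equation}

By \eqref{eq:domination}, we may pass to the limit in \eqref{eq:disintegration}. This proves \eqref{eq:DLR} for products $F(\omega_\Lambda)G(\omega\setminus\omega_\Lambda)$, where $F$ is bounded and $G$ is a bounded local function of the positions. Taking $G=1$, we see that the density $\psi_\Lambda$ of $\mu_\Lambda$ is $e^{-\beta\sum|v_i|^2/2}$ times a function of the positions, for every $\Lambda$. So under $\mu$, given all positions, the velocities are independent with law $\gamma_\beta$. If $G$ also depends on velocities, neither side of \eqref{eq:DLR} changes when $G$ is averaged over them. The monotone class theorem now gives \eqref{eq:DLR} in general, so $\mu$ is a Gibbs state.

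Finally, \eqref{eq:Jlimit} shows that $\psi_{N,\Lambda}\to\psi_\Lambda$ pointwise, and these densities vanish where $H=\infty$. Given $q$, choose $0<b<\beta<b'$ with $qb>(q-1)b'$. On $\{H<\infty\}$, Lemma \ref{lem:lower} and \eqref{eq:domination} give
\[
\Big|\frac{\psi_{N,\Lambda}}{\psi_\Lambda}-1\Big|^q\psi_\Lambda\le Ce^{-(qb-(q-1)b')H}.
\]
Dominated convergence proves \eqref{eq:Lq}. The last assertion follows by H\"older's inequality.
\end{proof}

\subsection{The largest class of observables}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Assume (1). Since $H$ is bounded below on $\X_\Lambda$, we may take $b>0$. By \eqref{eq:domination}, the functions $f\psi_{N,\Lambda}$ are eventually dominated by the integrable function $Cfe^{-bH}$. Together with \eqref{eq:Lq}, this gives (2). Moreover, for all large $N$ and all $\ell$,
\[
\int f\one_{\{f>\ell\}}\,d\nu_N\le C\int_{\X_\Lambda}f\one_{\{f>\ell\}}e^{-bH}\,d\lambda .
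\]
The right side tends to $0$ as $\ell\to\infty$. By transfer, the left side is infinitesimal when $N$ and $\ell$ are infinite. This is (4).

Condition (2) implies (3) by Theorem \ref{thm:main}(iii). Condition (4) implies (3) because an $S$-integrable function has a finite internal integral.

It remains to show that (3) fails if (1) fails. By Lemma \ref{lem:temperature}, there is a largest $\bar e$ with $\beta(\rho,\bar e)=\beta$, and $\beta_j\defeq\beta(\rho,\bar e+1/j)<\beta$ for all $j\ge1$. Let $V_N$ be the centered cube of volume $N/\rho$, and let $\nu_N^j$ be the microcanonical measure at energy $(\bar e+1/j)|V_N|$.

We claim that $\int f\,d\nu^j_N\to\infty$ for each $j$. Otherwise these integrals are bounded along a subsequence. Applying Theorem \ref{thm:main}(iii) to the truncations of $f$, we find a Gibbs state at inverse temperature $\beta_j$ for which $f$ is integrable. Lemma \ref{lem:lower} then gives (1) for every $b\in(\beta_j,\beta)$, a contradiction.

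Choose $N_1<N_2<\cdots$ such that $\int f\,d\nu_N^j\ge j$ for $N\ge N_j$. Put $E_N\defeq(\bar e+1/j)|V_N|$ for $N_j\le N<N_{j+1}$. This sequence belongs to $\mathcal T$ and violates (3).
\end{proof}

\begin{remark}\label{rem:loeb}
By Theorem \ref{thm:main}(iii), the sequence $(\nu_N)$ is relatively compact for the metric $\sum_\ell2^{-\ell}\|\nu_{\Lambda_\ell}-\nu'_{\Lambda_\ell}\|_{\mathrm{TV}}$, and its accumulation points are Gibbs states. For each infinite $N$ there is therefore a Gibbs state $\mu$ such that the Loeb measure satisfies $L\nu_N({}^*B)=\mu(B)$ for all local events $B$. As on the spheres in \cite{Alam}, the mean of a $\mu$-integrable local function $f$ is then the Loeb integral of $\st({}^*f)$ over a single hyperfinite-dimensional energy surface.
\end{remark}

\section{What happens at the exponent one?}\label{sec:walls}

A particle near a wall has fewer neighbors. In a dilute repulsive gas this lowers the potential energy by an amount of order $N^{1-1/d}$, which reappears as kinetic energy. For $d\ge3$ the excess is larger than the thermal fluctuations, which are of order $N^{1/2}$. We show that an integrable function can detect it.

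\begin{proof}[Proof of Theorem \ref{thm:walls}]
Let $L$ be the side length of $V=V_N$.

\emph{Step 1: the surface term.} In this step the implied constants depend only on $\phi$ and $\beta$. For complex $b$ with $\operatorname{Re}b>0$, consider the Mayer coefficients
\[
c_n^V(b)\defeq\frac1{n!\,|V|}\int_{V^n}\sum_{\mathcal G}\prod_{ij\in\mathcal G}\big(e^{-b\phi(x_i-x_j)}-1\big)\,dx ,
\]
where $\mathcal G$ runs over the connected graphs on $\{1,\dots,n\}$. Define $c_n^\infty(b)$ by dropping the factor $1/|V|$, fixing $x_1=0$, and integrating the other positions over $\R^d$. Since $|e^{-b\phi}|\le1$, Penrose's tree-graph inequality \cite{Penrose} bounds the modulus of the integrand by the sum over trees of the products $\prod|e^{-b\phi(x_i-x_j)}-1|$. There are $n^{n-2}$ trees, and the restriction to $V$ matters only if $x_1$ is within distance $Cn$ of the boundary. Hence
\[
c_1^V=c_1^\infty=1,\qquad|c_n^V|+|c_n^\infty|\le C^n,\qquad|c_n^V-c_n^\infty|\le C^n/L .
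\]
By Cauchy's estimates, the same upper bounds hold for the first two derivatives in $b$ on $[\beta/2,3\beta/2]$. For small $|a|$, the Mayer expansion \cite[Chapter 4]{Ruelle} reads
\[
\Pi_V(b,a)\defeq\frac{\log\Xi_V(b,a)}{|V|}=\sum_{n\ge1}c_n^V(b)a^n,
\qquad\text{and so}\qquad
\Pi(b,a)=\sum_{n\ge1}c_n^\infty(b)a^n .
\]

For small $\rho$, the equations $a\,\partial_a\Pi_V(\beta,a)=\rho$ and $a\,\partial_a\Pi(\beta,a)=\rho$ have solutions $a_V,a_\infty\in[\rho/2,2\rho]$, with $a_V-a_\infty=O(\rho^2/L)$. We have $\Pi(b,a)\ge s(\rho,u_*)+\rho\log a-bu_*$ for all $a,b>0$, with equality at $(\beta,\zeta)$ by Lemma \ref{lem:temperature}. Thus $\zeta$ minimizes $\Pi(\beta,a)-\rho\log a$. This function is convex in $\log a$ and has a strict local minimum at $a_\infty$. Therefore $\zeta=a_\infty$, and differentiation in $b$ gives $u_*=-\partial_b\Pi(\beta,a_\infty)$.

Put $u_V\defeq-\partial_b\Pi_V(\beta,a_V)$. Since $\partial_a\partial_b\Pi=O(\rho)$ near $a_\infty$, the term $n=2$ gives
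\[
u_V-u_*=-\frac{a_V^2}2\int_{\{\phi<\infty\}}\phi(x)e^{-\beta\phi(x)}\Big(1-\frac{|V\cap(V+x)|}{|V|}\Big)dx+O(\rho^3/L).
\]
For large $L$, the expression in parentheses is at least $\|x\|_\infty/L$ on the support of $\phi$. So $u_V\le u_*-c\rho^2/L$ if $\rho$ is small enough. Fix such a $\rho$, and let constants depend on it from now on. Since $E_N=u_*|V|+dN/(2\beta)$ and $d\ge3$,
\begin{equation}\label{eq:gap}
\bar E\defeq u_V|V|+\frac{dN}{2\beta}\le E_N-cN^{2/3}.
\end{equation}

\emph{Step 2: fluctuations.} Let $\PP$ be the grand canonical law of the positions, with partition function $\Xi_V(\beta,a_V)$. Its particle number $\mathcal N$ has mean $N$, and $\mathcal N-N$ has characteristic function
\[
\theta\longmapsto\exp\Big(|V|\sum_{n\ge1}c_n^V(\beta)a_V^n\,(e^{in\theta}-1-in\theta)\Big).
\]
We may assume $\rho$ so small that $\sum_{n\ge2}n^2|c_n^V(\beta)|a_V^n\le a_V/2$. As $1-\cos n\theta\le n^2(1-\cos\theta)$, the modulus of this function is at most $e^{-cN\theta^2}$ on $[-\pi,\pi]$. At $\theta=r/\sqrt N$ it converges to $e^{-c'r^2}$ for some $c'>0$. Fourier inversion and dominated convergence give $\PP(\mathcal N=N)\ge cN^{-1/2}$.

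For real $|r|\le\beta/2$, Taylor's formula for $\Pi_V(\cdot,a_V)$ gives $\log\EE\,e^{r(U-u_V|V|)}\le CNr^2$. By Chernoff's bound,
\begin{equation}\label{eq:concentration}
\PP\big(\,\big|U-u_V|V|\big|>N^{3/5}\ \big|\ \mathcal N=N\big)\le Ce^{-cN^{1/5}} .
\end{equation}
Under this conditional law, add to $U$ an independent gamma variable with shape $dN/2$ and rate $\beta$. The sum has a density $\pi_N(E')$ proportional to $\Omega_V(N,E')e^{-\beta E'}$. The gamma density is at most $\beta$ everywhere, and at most $Ce^{-cN^{1/3}}$ at distance of order $N^{2/3}$ or more above its mean. So \eqref{eq:gap} and \eqref{eq:concentration} give $\pi_N(E_N)\le Ce^{-cN^{1/5}}$.

On the other hand, the sum lies within $2N^{3/5}$ of $\bar E$ with probability tending to $1$. Thus $\pi_N(E_N-h_N)\ge1/N$ for some $h_N>0$, and
\begin{equation}\label{eq:blowup}
e^{\beta h_N}\,\frac{\Omega_V(N,E_N-h_N)}{\Omega_V(N,E_N)}\longrightarrow\infty .
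\end{equation}

\emph{Step 3: conclusion.} The density of $v_1$ under $\nu_N$ is $F_N(|v_1|^2/2)$, where
\[
F_N(r)\defeq\frac1{N!\,\Omega}\int_{V^N}w_{N-1}(E_N-U-r)\,dx .
\]
This function is continuous and vanishes for $r\ge E_N$, so $B_N\defeq\sup_{r\ge0}e^{\beta r}F_N(r)$ is finite. By \eqref{eq:convolution}, the left side of \eqref{eq:blowup} equals
\[
e^{\beta h_N}\int_{\R^d}F_N(h_N+|v|^2/2)\,dv\le(2\pi/\beta)^{d/2}B_N .
\]
The right side is the norm of the functional $f\mapsto\int f(v_1)\,d\nu_N$ on $L^1(\gamma_\beta)$. These norms tend to infinity. By the uniform boundedness principle, the functionals are unbounded at some $f$, and hence at $|f|$.
\end{proof}

\appendix
\section{Nonlocal observables of kinetic theory}\label{app}

Many mechanical quantities are sums over pairs of particles. If the potential has infinite range, they are neither bounded nor local. The estimate \eqref{eq:correlation} is uniform in space and therefore covers such sums as well.

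\begin{corollary}
Let $\Phi$ be a measurable function on configurations of $k$ particles, with $\int|\Phi|e^{-bH}\,d\lambda<\infty$ for some $0<b<\beta$. Put $f(\omega)\defeq\sum_{\xi\subseteq\omega,\,|\xi|=k}\Phi(\xi)$. In the setting of Theorem \ref{thm:main}, we have $\int f\,d\nu_N\to\int f\,d\mu$ along every subsequence for which \eqref{eq:Lq} holds.
\end{corollary}

\begin{proof}
We may assume that $\Phi\ge0$. By symmetry, $\int f\,d\nu_N=\int\Phi(\xi)J_N(\xi,1)\,d\lambda(\xi)$. By \eqref{eq:correlation} and \eqref{eq:Jlimit}, this converges to $\int\Phi J\,d\lambda$, where $J\defeq\lim J_N(\cdot,1)$. If $\Phi$ is bounded and supported in some $\X_\Lambda$, then $f$ is local and $f\le C|\omega_\Lambda|^k$. In that case Theorem \ref{thm:class} shows that $\int\Phi J\,d\lambda=\int f\,d\mu$. Monotone convergence extends this identity to all $\Phi\ge0$.
\end{proof}

For the Lennard-Jones potential in $\R^3$, the corollary applies to
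\[
\Phi=\big(\one_\Lambda(x)+\one_\Lambda(x')\big)\,(x-x')\cdot\nabla\phi(x-x').
\]
Thus the mean virial of the particles in a fixed region, which enters the mechanical formula for the pressure, converges along these subsequences to its value in the limiting Gibbs state.

\end{document}
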